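# Suboptimality of Modified Optimal Control for Port-Hamiltonian Systems: Exact Bounds from the Lagrange Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified optimal control, a variant of Sontag's formula, scales the gradient of a control-Lyapunov function by a state-dependent Lagrange multiplier. The fluctuation of this multiplier has been proposed as an indicator of suboptimality in learning-based control of port-Hamiltonian systems. We ask how much cost a given fluctuation can hide. If the multiplier varies over the state space by at most a factor $\kappa$, a standard argument bounds the ratio of closed-loop to optimal cost by $\kappa$. We show that this is sharp for port-Hamiltonian systems with state-modulated interconnection. For linear plants with quadratic cost and a quadratic control-Lyapunov function, however, the exact worst case over all dimensions is $1+(\kappa-1)^2/\kappa$. Replacing the scalar multiplier by a matrix divides this worst-case excess by exactly four. No positively homogeneous static feedback designed without the skew-symmetric part of the dynamics has a better guarantee. We also determine both constants for linear port-Hamiltonian systems whose Hamiltonian is the control-Lyapunov function, and we extend the second-order bounds to weakly modulated interconnections.

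## 1 Introduction

Port-Hamiltonian models separate the storage, the dissipation and the lossless exchange of energy. An input-state-output port-Hamiltonian system (ISO-PHS) reads

$$\dot x=f(x)+G(x)u,\qquad f(x)=\big(J(x)-R(x)\big)\nabla H(x),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $J=-J^\top$ and $R\succeq0$. We measure performance by

$$\mathcal C(x_0,u)=\frac12\int_0^\infty\big(r(x)+|u|^2\big)\,\mathrm dt,\tag{2}$$

where $r$ is positive-definite and any input weight has been absorbed into $G$.

Given a control-Lyapunov function (CLF) $V$, *modified optimal control* (MOC) [1] avoids the Hamilton-Jacobi-Bellman equation (HJBE). At each $x\ne0$ it takes the positive root $\Upsilon(x)$ of

$$r+2\Upsilon\,\nabla V^\top f-\Upsilon^2\,|G^\top\nabla V|^2=0\tag{3}$$

and applies $u=-\Upsilon G^\top\nabla V$. Kölsch, Jané Soneira, Strehle and Hohmann [2] start this controller from $V=H$ and learn a correction $V=H+w^\top\Phi$. They observe that a constant $\Upsilon$ implies optimality, and they read its fluctuation as a sign of suboptimality. They leave open a rigorous analysis for bases $\Phi$ that cannot represent the value function.

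This suggests the question of the present paper: *if only the range of $\Upsilon$ is known, what is the largest possible ratio of the closed-loop cost to the optimal cost?*

### 1.1 Related Work

MOC is a version of Sontag's formula [3]. Freeman and Primbs [4] showed that it is optimal when $V$ and the value function have the same level sets. It always minimizes a cost whose integrand is that of (2) divided by $\Upsilon$; see Bongard and Lohmann [5], who construct CLFs that recover the linear-quadratic regulator near the origin.

Performance bounds from relaxed Bellman inequalities are due to Lincoln and Rantzer [6] and Grüne and Rantzer [7]. Their reasoning gives the ratio $\kappa=\sup\Upsilon/\inf\Upsilon$ in our setting. Jones and Peet [8] bound finite-horizon losses by the HJBE residual. These estimates are of first order in the residual.

For linear regulators, lower cost bounds by duality are classical [9]. Second-order losses are known for small model errors, with constants that depend on the plant [10]. Worst-case cost ratios for designs with limited model information were introduced by Langbort and Delvenne [11] and developed in [12], for fully actuated discrete-time networks.

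Our algebraic tools are also classical. For linear plants, $\Upsilon$ is a Rayleigh functional of a quadratic pencil in the sense of Duffin [13]. Matrix roots of such pencils go back to Krein and Langer [14]. One of our constants is that of the Kantorovich inequality [15].

We are not aware of earlier work that determines the worst-case loss for a given multiplier range, or that bounds it to second order in terms of this range alone.

### 1.2 Main Contribution

For quadratic $r$ and $V$, we determine the exact worst-case ratio of MOC in three classes: linear ISO-PHSs with $V=H$, linear plants with any quadratic CLF, and ISO-PHSs with $V=H$, constant $R$ and $G$, and state-dependent $J$. The excess cost is of second order in $\kappa-1$ in the first two classes and of first order in the third.

We then solve (3) for a matrix instead of a scalar. In each class, the resulting linear feedback has the smallest worst-case ratio among positively homogeneous static feedbacks that do not use the skew-symmetric part of the dynamics. Theorem 14 collects these results.

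The results concern a fixed CLF, such as one obtained by freezing the learned weights. They do not require the basis to represent the value function.

### 1.3 Paper Organization

Section 2 derives the upper bounds for MOC. Section 3 introduces the matrix multiplier, treats modulated interconnections and proves the matching lower bounds. Section 4 gives a linear and a nonlinear example, and Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

### 1.4 Notation

We write $M[x]=x^\top Mx$, and $e_i$ denotes a standard unit vector. Plant data are locally Lipschitz with $f(0)=0$. CLFs are $C^1$, positive-definite and radially unbounded.

The value function $V^\star(x_0)$ is the infimum of (2) over inputs with $x(t)\to0$. The cost of a static feedback $k$ is $V_k(x_0)$. If closed-loop solutions are not unique we take the supremum over them, and a solution that does not tend to zero has infinite cost. We call $k$ *homogeneous* if $k(sx)=sk(x)$ for all $s\ge0$.

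## 2 Cost Bounds for Modified Optimal Control

Section 2.1 recalls the first-order bound. Section 2.2 derives a comparison principle from the joint power balance of two trajectories, and Section 2.3 applies it to MOC.

### 2.1 Introduction to the Multiplier Range

The left side of (3) is concave in $\Upsilon$ and positive at zero. By the CLF property it tends to $-\infty$. Its positive root is therefore unique.

**Assumption 1.** There are $0<a<b$ with $a\le\Upsilon(x)\le b$ for all $x\neq0$. We set $\kappa=b/a$.

The following is the standard argument of [6, 7]. It applies to any input-affine plant.

**Proposition 2.** *Under Assumption 1, $aV\le V^\star\le V_{\rm MOC}\le bV$.*

*Proof.* The left side of (3) is nonnegative at $a$. Completing the square gives $r+|u|^2+2a\dot V\ge0$ for every input, and integration yields $V^\star\ge aV$. Under MOC we have $r+|u|^2=-2\Upsilon\dot V$. Hence $\dot V\le-r/(2b)$, the state tends to zero, and the cost is at most $bV$. ∎

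### 2.2 Power Balance for Pairs of Trajectories

From now on, $V=\frac12P[x]$ and $r=Q[x]$ with $P,Q\succ0$, and the plant has the form

$$P\dot x=\big(\Omega(x)-\tfrac12D\big)x+C^\top u,\qquad\Omega=-\Omega^\top,\quad D=D^\top,\tag{4}$$

with constant $D$ and $C$. This form covers two situations.

- An ISO-PHS with $H=V$ and constant $R,G$ has $\Omega=PJP$, $D=2PRP\succeq0$ and $C=G^\top P$.
- A linear plant $\dot x=Ax+Gu$ with any quadratic $V$ has $\Omega=\frac12(PA-A^\top P)$, $D=-(PA+A^\top P)$ and $C=G^\top P$.

Define $\mathcal R(s)=Q-sD-s^2C^\top C$. Then (3) reads $\mathcal R(\Upsilon)[x]=0$, and MOC is $u=-\Upsilon(x)Cx$. This feedback is homogeneous and independent of $\Omega$. The function $V$ is a CLF satisfying Assumption 1 if and only if

$$\mathcal R(a)\succeq0\succeq\mathcal R(b).\tag{5}$$

We assume (5) throughout. By concavity, $\mathcal R(s)\succ0$ for $0\le s<a$ and $\mathcal R(s)\prec0$ for $s>b$.

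For state-input pairs $z=(x,u)$ and $z'=(x',u')$, define the cost form and the power form

$$\langle z,z'\rangle=x^\top Qx'+u^\top u',\qquad[z,z']=x^\top Dx'-u^\top Cx'-u'^\top Cx.$$

They are linked by

$$\langle z,z'\rangle_s:=\langle z,z'\rangle-s[z,z']=x^\top\mathcal R(s)x'+(u+sCx)^\top(u'+sCx').\tag{6}$$

We write $\|z\|^2$ and $\|z\|_s^2$ for the associated quadratic forms. Any two trajectories of (4) satisfy

$$\frac{\mathrm d}{\mathrm dt}\,x^\top Px'=-[z,z']+x^\top\big(\Omega(x')-\Omega(x)\big)(x'-x).\tag{7}$$

In particular, $[z,z]=-2\dot V$. If $[z,z]>0$, we call $\pi(z)=\|z\|^2/[z,z]$ the *price* of $z$. It is the cost paid per unit decrease of $V$. By (6), the MOC pair at $x$ has price $\Upsilon(x)$.

**Proposition 3.** *Let $\Omega$ be constant, let $\mathcal R(\alpha)\succeq0$, and let $F:[a,b]\to(0,\infty)$ be continuous and concave. Suppose that every pair $z=(x,k(x))$ with $x\ne0$ has a price in $[a,b]$ and satisfies*

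$$[z,z']^2\le F(\pi(z))\,[z,z]\,\|z'\|_\alpha^2\qquad\text{for all }z'.\tag{8}$$

*Then, for all $x_0\neq0$,*

$$\frac{V_k(x_0)}{V^\star(x_0)}\le\max_{a\le\lambda\le b}\ \frac{\lambda}{\alpha+1/F(\lambda)}.$$

*Proof.* Let $z$ be a closed-loop trajectory from $x_0$. It converges exponentially, since $-2\dot V\ge Q[x]/b$. Let $z'$ be any trajectory from $x_0$ with $x'(t)\to0$ and finite cost $\mathcal C'$. By (7),

$$\int_0^\infty[z,z]\,\mathrm dt=\int_0^\infty[z,z']\,\mathrm dt=\int_0^\infty[z',z']\,\mathrm dt=2V(x_0).$$

Thus $[z,z]\,\mathrm dt/(2V(x_0))$ is a probability measure. Let $\lambda\in[a,b]$ be the mean of $\pi(z)$ under this measure. The cost of $z$ is then $\lambda V(x_0)$.

Integrate the square root of (8), and apply the Cauchy-Schwarz and Jensen inequalities. This gives

$$1\le F(\lambda)\Big(\frac{\mathcal C'}{V(x_0)}-\alpha\Big).$$

Hence $V^\star(x_0)\ge(\alpha+1/F(\lambda))V(x_0)$. ∎

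### 2.3 Second-Order Bounds for Linear Systems

For given $\lambda$ and $\alpha$ we abbreviate

$$c=a+b-\lambda,\qquad v=(\lambda-a)(b-\lambda),\qquad p=(a-\alpha)(b-\alpha),$$

$$\hat v=(\lambda^2-a^2)(b^2-\lambda^2),\qquad\hat p=(a^2-\alpha^2)(b^2-\alpha^2).$$

Note that $v=\lambda c-ab$ and $(\lambda-\alpha)(c-\alpha)=p+v$.

**Proposition 4.** *Let $z$ be the MOC pair at $x\neq0$, let $\lambda=\Upsilon(x)$, and let $0<\alpha<a$. Then*

$$\max_{z'\ne0}\frac{[z,z']^2}{\|z'\|_\alpha^2}=\frac{[z,z]}{\lambda-\alpha}+\frac X{(\lambda-\alpha)^2},\qquad X=\mathcal R(\alpha)^{-1}[\mathcal R(\lambda)x].\tag{9}$$

*If $\mathcal R(s)=\sum_i\phi_i(s)T_i$ with $T_i\succeq0$ and $\phi_i(\alpha)>0$, then*

$$X\le\sum_i\frac{\phi_i(\lambda)^2}{\phi_i(\alpha)}\,T_i[x].\tag{10}$$

*Proof.* Put $\hat x=\mathcal R(\alpha)^{-1}\mathcal R(\lambda)x$ and $\hat z=(\hat x,-\alpha C\hat x)$. By (6),

$$(\lambda-\alpha)[z,z']=\langle z,z'\rangle_\alpha-\langle z,z'\rangle_\lambda=\langle z-\hat z,z'\rangle_\alpha.$$

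Moreover, $\langle z,\hat z\rangle_\alpha=\mathcal R(\lambda)[x]=0$, $\|z\|_\alpha^2=(\lambda-\alpha)[z,z]$ and $\|\hat z\|_\alpha^2=X$. This proves (9).

For (10), apply Cauchy-Schwarz to $X=\sum_i\phi_i(\lambda)\,\hat x^\top T_ix$ and use $\sum_i\phi_i(\alpha)T_i[\hat x]=X$. ∎

**Proposition 5.** *If $\Omega$ is constant, then $V_{\rm MOC}\le\big(1+(\kappa-1)^2/\kappa\big)V^\star$.*

*Proof.* Interpolation at $0,a,b$ gives

$$\mathcal R(s)=\frac{s(b-s)}{a(b-a)}\,\mathcal R(a)+\frac{s(a-s)}{b(b-a)}\,\big(-\mathcal R(b)\big)+\frac{(a-s)(b-s)}{ab}\,Q.\tag{11}$$

With $q=Q[x]$, $y=|Cx|^2$ and $\lambda=\Upsilon(x)$, we have

$$\mathcal R(s)[x]=(\lambda-s)(sy+q/\lambda),\qquad[z,z]=\lambda y+q/\lambda.$$

Insert (11) into (10). The coefficients of $y$ and $q$ on the right side are, respectively,

$$\frac{\lambda^2v}{\alpha p}\cdot\frac{(b-\lambda)(a-\alpha)+(\lambda-a)(b-\alpha)}{b-a}=\frac{\lambda^2v(\lambda-\alpha)}{\alpha p},$$

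$$\frac{\lambda v(ab-\alpha c)}{\alpha p\,ab}+\frac{v^2}{p\,ab}=\frac{v(\lambda-\alpha)}{\alpha p}.$$

Hence $X\le\lambda v(\lambda-\alpha)[z,z]/(\alpha p)$. By (9), inequality (8) holds with

$$F_1(\lambda)=\frac1{\lambda-\alpha}\Big(1+\frac{\lambda v}{\alpha p}\Big)=\frac{\lambda(c-\alpha)-p}{\alpha p},$$

which is a concave quadratic in $\lambda$.

Choose $\alpha=ab/(a+b)$, so that $p=\alpha^2$. Then

$$\frac\lambda{\alpha+1/F_1(\lambda)}=1+\frac v{\alpha(c-\alpha)}=1+\frac{(b-a)^2}{ab}-\frac{(c-2\alpha)^2}{\alpha(c-\alpha)}.\tag{12}$$

Proposition 3 completes the proof. ∎

If $V=H$, the additional information $D\succeq0$ improves the constant. For $0<\nu<1$, consider the equation

$$\max_{0\le t\le\nu}h_\nu(t)=\Big(\kappa-\frac1\kappa\Big)^2,\qquad h_\nu(t)=\frac{8(1-\nu)(\nu-t)(1+t)^3}{(\nu-t+2\nu t)^2}.\tag{13}$$

The left side is continuous in $\nu$ and tends to zero as $\nu\to1$. It is at least $h_\nu(0)=8(1-\nu)/\nu$. So a solution $\nu$ exists, and we set

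$$\Gamma(\kappa)=1/\nu.$$

Our proofs apply to any solution. Since Theorem 14 identifies $1/\nu$ with a worst-case ratio, the solution is unique.

**Proposition 6.** *If $\Omega$ is constant and $D\succeq0$, then $V_{\rm MOC}\le\Gamma(\kappa)V^\star$.*

*Proof.* We replace (11) by

$$\mathcal R(s)=\frac{b^2-s^2}{b^2-a^2}\,\mathcal R(a)+\frac{a^2-s^2}{b^2-a^2}\,\big(-\mathcal R(b)\big)+\frac{(a-s)(b-s)}{a+b}\,D.$$

With $d=D[x]\ge0$, we have $\mathcal R(s)[x]=(\lambda^2-s^2)y+(\lambda-s)d$ and $[z,z]=2\lambda y+d$. The right side of (10) evaluates to

$$\frac{(\lambda-\alpha)\hat v}{\hat p}\Big((\lambda+\alpha)y+\frac{\lambda^2+ab+\alpha(a+b)}{(\lambda+a)(\lambda+b)}\,d\Big).$$

The factor in front of $d$ equals

$$\frac{\lambda+\alpha}{2\lambda}-\frac{(\lambda-\alpha)v}{2\lambda(\lambda+a)(\lambda+b)}\le\frac{\lambda+\alpha}{2\lambda}.$$

By (9), inequality (8) therefore holds with

$$F_2(\lambda,\alpha)=\frac1{\lambda-\alpha}\Big(1+\frac{\lambda+\alpha}{2\lambda}\cdot\frac{\hat v}{\hat p}\Big).\tag{14}$$

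This function need not be concave in $\lambda$, so we replace it by a tangent. Lemma 17 provides $0<\alpha_0<a<\lambda_0<b$ at which $(\alpha+1/F_2)/\lambda$ has value $\nu$ and zero gradient. It also shows that the tangent $\hat F$ of $F_2(\cdot,\alpha_0)$ at $\lambda_0$ lies above that function on $[a,b]$.

The function $\alpha_0+1/\hat F$ is convex on $[a,b]$, with value $\nu\lambda_0$ and slope $\nu$ at $\lambda_0$. Hence $\alpha_0+1/\hat F(\lambda)\ge\nu\lambda$. Now apply Proposition 3 with $\alpha_0$ and $\hat F$. ∎

## 3 From Scalar to Matrix Multipliers

Section 3.1 constructs a better feedback from the same data as MOC. Section 3.2 allows $\Omega$ to depend on the state. Section 3.3 proves the lower bounds and states the main theorem.

### 3.1 Matrix Multiplier

The existence of the following root is a classical fact about quadratic pencils [13, 14]. We prove it because we need the eigenvectors.

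**Proposition 7.** *The equation*

$$Q-D\Lambda-C^\top C\Lambda^2=0\tag{15}$$

*has exactly one diagonalizable solution $\Lambda$ with positive eigenvalues. These eigenvalues lie in $[a,b]$. For every $\Omega(x)$, the feedback $u=-C\Lambda x$ is exponentially stabilizing, and its cost satisfies $V_\Lambda\le bV$.*

*Proof.* Diagonalize $[\cdot,\cdot]$ with respect to the inner product $\langle\cdot,\cdot\rangle$. By (6), the form $\langle\cdot,\cdot\rangle_s$ is positive-semidefinite for $s=a$, and it has exactly $n$ negative eigenvalues for every $s>b$. Hence $[\cdot,\cdot]$ has exactly $n$ positive eigenvalues $1/\ell_i$, and $\ell_i\in[a,b]$.

Choose corresponding eigenvectors $z_i=(x_i,u_i)$ with $[z_i,z_j]=\delta_{ij}$. The eigenvalue equation $\langle z_i,\cdot\rangle_{\ell_i}=0$ means

$$u_i=-\ell_iCx_i,\qquad\mathcal R(\ell_i)x_i=0.$$

The power form is positive-definite on the span of the $z_i$, whereas $[z,z]=0$ for $z=(0,u)$. So the $x_i$ form a basis of $\mathbb R^n$, and $\Lambda x_i=\ell_ix_i$ defines a solution of (15).

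If $(\ell,x)$ is an eigenpair of any solution with $\ell>0$, then $\mathcal R(\ell)x=0$. Thus $(x,-\ell Cx)$ is an eigenvector of the power form, and $\Lambda x=\ell x$. This gives uniqueness.

The feedback pairs are exactly the vectors $z=\sum_i\gamma_iz_i$, and

$$\pi(z)=\frac{\sum_i\gamma_i^2\ell_i}{\sum_i\gamma_i^2}\in[a,b].$$

Therefore $\|z\|^2\le-2b\dot V$, which proves the last claim. ∎

For $0\le\delta\le a$, put

$$g_\delta(\lambda)=\frac{\lambda(a+b+\delta-\lambda)}{ab+\delta\lambda}.$$

The maxima of $g_0$ and $g_a$ over $[a,b]$ are attained at the interior points $(a+b)/2$ and $\sqrt{2b(a+b)}-b$, respectively. They are

$$\max g_0=1+\frac{(\kappa-1)^2}{4\kappa},\qquad\max g_a=\big(\sqrt{2\kappa+2}-\sqrt\kappa\big)^2.\tag{16}$$

**Proposition 8.** *If $\Omega$ is constant, then $V_\Lambda\le(\max g_0)V^\star$. If also $D\succeq0$, then $V_\Lambda\le(\max g_a)V^\star$.*

*Proof.* Take $\alpha=-\delta$, with $\delta=0$ in the first case and $\delta=a$ in the second. The latter is allowed because $\mathcal R(-a)=\mathcal R(a)+2aD\succeq0$.

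For $z=\sum_i\gamma_iz_i$, put $\tilde z=\sum_i\gamma_iz_i/(\ell_i+\delta)$. Then $[z,z']=\langle\tilde z,z'\rangle_\alpha$ for all $z'$. As in the usual proof of the Kantorovich inequality, we bound $1/(\ell+\delta)$ by its chord on $[a,b]$:

$$\|\tilde z\|_\alpha^2=\sum_i\frac{\gamma_i^2}{\ell_i+\delta}\le F_3(\pi(z))\,[z,z],\qquad F_3(\lambda)=\frac{a+b+\delta-\lambda}{(a+\delta)(b+\delta)}.$$

So (8) holds with the affine function $F_3$. Since $\lambda/(\alpha+1/F_3(\lambda))=g_\delta(\lambda)$, Proposition 3 applies. ∎

### 3.2 State-Modulated Interconnection

The last term in (7) is quadratic in $x'-x$ when $\Omega$ is Lipschitz. It can be absorbed if the modulation is weak.

**Proposition 9.** *Let $k$ be MOC with $L=1+(\kappa-1)^2/\kappa$, or the matrix feedback with $L=1+(\kappa-1)^2/(4\kappa)$. Let $x_0\neq0$, and suppose that*

$$\big|x^\top\big(\Omega(x+\xi)-\Omega(x)\big)\xi\big|\le\eta\,Q[\xi]$$

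*for all $\xi$ and all $x$ with $V(x)\le V(x_0)$, where $2(a+b)\eta<1$. Then*

$$1-\frac{V^\star(x_0)}{V_k(x_0)}\le\frac{1-1/L}{1-2(a+b)\eta}.$$

*Proof.* For MOC take $\alpha=ab/(a+b)$ and $F=F_1$. For the matrix feedback take $\alpha=0$ and $F=F_3$. By (12) and (16), $\alpha+1/F(\lambda)\ge\lambda/L$, with equality at an interior point $\lambda_0$.

Put $\mu=1/F(\lambda_0)$. The convex function $\alpha+2\mu-\mu^2F(\lambda)$ is tangent to $\lambda/L$ at $\lambda_0$, so it lies above this line. For a feedback pair $z$ of price $\lambda$, consider the functional

$$\langle z,\cdot\rangle_{\alpha+\mu}=\langle z,\cdot\rangle_\alpha-\mu[z,\cdot].$$

By (8), its squared dual norm with respect to $\|\cdot\|_\alpha$ is at most

$$\big(\lambda-\alpha-2\mu+\mu^2F(\lambda)\big)[z,z]\le(1-1/L)\,\|z\|^2.\tag{17}$$

We also have $\mu Q\preceq(a+b)\mathcal R(\alpha)$. For MOC, $\mu=a^2b^2/(a^3+b^3)\le\alpha$, and (11) gives $(a+b)\mathcal R(\alpha)\succeq\alpha Q$. For the matrix feedback, $\mu=2ab/(a+b)$ and $\mathcal R(0)=Q$.

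Let $z,z',\mathcal C'$ be as in the proof of Proposition 3. Put $\zeta=z'-z$ and $E^2=\int\|\zeta\|_\alpha^2\,\mathrm dt$. Since $V$ decreases along $z$, (7) gives

$$\mu\,\Big|\int[z,\zeta]\,\mathrm dt\Big|\le(a+b)\eta E^2.$$

Now integrate the identity

$$\|z'\|_\alpha^2-\|z\|_\alpha^2=\|\zeta\|_\alpha^2+2\langle z,\zeta\rangle_{\alpha+\mu}+2\mu[z,\zeta].$$

Using $\int[z',z']\,\mathrm dt=\int[z,z]\,\mathrm dt$ and (17), we obtain

$$2\mathcal C'-2V_k\ge\big(1-2(a+b)\eta\big)E^2-2E\sqrt{2(1-1/L)V_k}.$$

Minimizing over $E$ proves the claim. ∎

If $\Omega$ is globally Lipschitz, for example affine, the hypothesis holds for all sufficiently small $x_0$.

### 3.3 Sharpness of the Bounds

The linear lower bounds use plants in which all but one state store almost no energy.

**Lemma 10.** *Let $Q,D,C$ satisfy (5), and let $P=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ with $\varepsilon>0$. Let $z=(e_1,u)$ and $\zeta=(\xi,w)$ satisfy*

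$$\xi\ne0,\qquad\xi_1=0,\qquad[z,z]>0,\qquad[z,\zeta]\ge0,\qquad[\zeta,\zeta]=0.$$

*Then there is a constant $\Omega$ for which $\mathrm e^{-[z,z]t/2}z$ is a trajectory of (4). This trajectory has cost $\pi(z)/2$, and*

$$2V^\star(e_1)\le\pi(z+\zeta)+b\sqrt\varepsilon\,|\xi|.$$

*Proof.* We prescribe

$$\Omega e_1=\tfrac12De_1-C^\top u-\tfrac12[z,z]e_1,\qquad\Omega\xi=\tfrac12D\xi-C^\top w-[z,\zeta]e_1.$$

The hypotheses give $e_1^\top\Omega e_1=\xi^\top\Omega\xi=e_1^\top\Omega\xi+\xi^\top\Omega e_1=0$. Since $e_1$ and $\xi$ are independent, the prescription extends to a skew-symmetric matrix.

The velocity of (4) is $-\frac12[z,z]e_1$ at $z$, which gives the stated trajectory and its cost. At $z'=z+\zeta$ the velocity is $-\frac12[z',z']e_1$.

Write $V^\star=\frac12P^\star[x]$ with the stabilizing Riccati solution $P^\star$. The Riccati equation implies $\|z'\|^2+2\dot V^\star\ge0$ at every pair. At our pair $z'$ this reads

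$$\pi(z')\ge(e_1+\xi)^\top P^\star e_1.$$

By Proposition 2, $0\preceq P^\star\preceq bP$. Hence $|\xi^\top P^\star e_1|\le b\sqrt\varepsilon\,|\xi|$. ∎

If $k$ is homogeneous and $u=k(e_1)$, the trajectory in Lemma 10 is a closed-loop solution.

**Proposition 11.** *The constants in Propositions 5 and 6 are sharp, already for $n=2$.*

*Proof.* For Proposition 5, choose $\lambda$ such that $c=2ab/(a+b)$. For $0<\theta<1$, put

$$Q=\begin{bmatrix}\lambda&\theta\sqrt{\lambda v}\\\theta\sqrt{\lambda v}&v\end{bmatrix},\qquad D=\operatorname{diag}(1,-c),\qquad C=e_2^\top.$$

The diagonal entries of $\mathcal R(a)$ are $\lambda-a$ and $\lambda(b-\lambda)$. Those of $-\mathcal R(b)$ are $b-\lambda$ and $\lambda(\lambda-a)$. Both products equal $\lambda v$, so (5) holds.

The MOC pair $z=(e_1,0)$ has $[z,z]=1$ and price $\lambda$. The pair $\zeta=(\tau e_2,-c\tau/2)$ satisfies $[z,\zeta]=[\zeta,\zeta]=0$, and

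$$\min_\tau\pi(z+\zeta)=\lambda\Big(1-\frac{\theta^2v}{v+c^2/4}\Big).$$

Apply Lemma 10, and let $\varepsilon\to0$ and $\theta\to1$. The resulting lower bound on the cost ratio tends to $1+4v/c^2=1+(\kappa-1)^2/\kappa$.

For Proposition 6, take $Q=\operatorname{diag}(a^2,b^2)$, $D=0$ and $C=I_2$. With $(\lambda_0,\alpha_0)$ from Lemma 17, choose a unit vector $x$ with $Q[x]=\lambda_0^2$. Its MOC pair is $z=(x,-\lambda_0x)$, and $[z,z]=2\lambda_0$.

In (9) we have $X=(\lambda_0^2-\alpha^2)\hat v/\hat p$ exactly. Hence, for all $0<\alpha<a$,

$$\min\big\{\|z'\|_\alpha^2:[z,z']=[z,z]\big\}=\frac{[z,z]}{F_2(\lambda_0,\alpha)}.$$

The minimizer $z'$ is unique and smooth in $\alpha$, so the derivative of the left side is $-[z',z']$. At $\alpha_0$, the derivative of the right side is $-[z,z]$ by Lemma 17. For this minimizer, $\zeta=z'-z$ therefore satisfies

$$[z,\zeta]=[\zeta,\zeta]=0,\qquad\pi(z')=\alpha_0+1/F_2(\lambda_0,\alpha_0)=\nu\lambda_0.$$

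If $x'$ were a multiple of $x$, then (6) would give $\|z'\|^2_{\lambda_0}\ge0$ and thus $\pi(z')\ge\lambda_0$. So $x$ and $x'-x$ form a basis. Passing to this basis preserves (5) and $D=0$. Lemma 10 with $\varepsilon\to0$ then gives the ratio $1/\nu$. ∎

In the next two propositions, the data $P,Q,D,C$ are fixed before the feedback is chosen. Only $\Omega$ is chosen afterwards.

**Proposition 12.** *Let $0<\delta\le a$, $a<\lambda<b$ and $L<g_\delta(\lambda)$. There are data $P,Q,D,C$ satisfying (5), with $n=3$ and $m=1$, such that every homogeneous feedback $k$ has $V_k(e_1)>LV^\star(e_1)$ for some constant $\Omega$. For $\delta=a$, these data satisfy $D\succeq0$.*

*Proof.* Take $P=\operatorname{diag}(1,\varepsilon,\varepsilon)$ and

$$Q=\begin{bmatrix}\lambda&\sqrt v&0\\\sqrt v&c&0\\0&0&a\delta\end{bmatrix},\qquad D=\operatorname{diag}(1,1,\delta-a),\qquad C=e_3^\top.$$

The upper block of $Q$ has eigenvalues $a$ and $b$, and $\mathcal R(s)_{33}=(a-s)(s+\delta)$. So (5) holds.

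Let $u_0=k(e_1)$ and $z=(e_1,u_0)$. Then $[z,z]=1$ and $\pi(z)=\lambda+u_0^2\ge\lambda$. Put

$$\xi=(0,\xi_2,\xi_3),\qquad\xi_2=-\frac{\sqrt v}{c+\delta},\qquad\zeta=(\xi,\ \delta\xi_3-u_0).$$

The equation

$$[\zeta,\zeta]=\xi_2^2+2u_0\xi_3-(a+\delta)\xi_3^2=0$$

has roots $\xi_3$ of both signs. Choose one with $u_0\xi_3\le0$. Then $[z,\zeta]=-u_0\xi_3\ge0$. Also $(a+\delta)\xi_3^2\le\xi_2^2$, so $|\xi|$ is bounded independently of $k$.

For $z'=z+\zeta$ we have $[z',z']\ge1$. By (6),

$$\|z'\|_{-\delta}^2=\lambda+\delta-\frac v{c+\delta}=\frac{(a+\delta)(b+\delta)}{c+\delta}>0.$$

Consequently,

$$\pi(z')=\frac{\|z'\|^2_{-\delta}}{[z',z']}-\delta\le\frac{ab+\delta\lambda}{c+\delta}=\frac\lambda{g_\delta(\lambda)}.$$

Lemma 10 gives the claim for a small $\varepsilon$ that does not depend on $k$. ∎

**Proposition 13.** *Let $P=D=I_2$, $C=e_2^\top$ and $Q=\operatorname{diag}(b,a+a^2)$. For every homogeneous feedback $k$ and every $L<\kappa$, there is a polynomial $\Omega(x)$ with $V_k(e_1)>LV^\star(e_1)$.*

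*Proof.* Here $\mathcal R(s)=\operatorname{diag}\big(b-s,(a-s)(1+a+s)\big)$, so (5) holds. With $u_0=k(e_1)$ and $N$ large, take

$$\Omega(x)=(Nx_1x_2-u_0)\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Then $x=\mathrm e^{-t/2}e_1$ is a closed-loop solution, so $2V_k(e_1)\ge b$.

For comparison, fix $T>1$. Starting from $e_1$, apply $u=-ax_2+u_0x_1+\chi$ on $[0,T]$, where $\chi$ is the indicator of $[0,1/N]$. Then

$$\dot x_2=\big(Nx_1^2-a-\tfrac12\big)x_2+\chi,\qquad\frac{\mathrm d}{\mathrm dt}|x|\le-\tfrac12|x|+|u_0x_1+\chi|.\tag{18}$$

The second relation gives $|x|\le M:=2\mathrm e^{|u_0|T}$. The first gives $x_2>0$ for $t>0$, and $x_2(1/N)\ge N^{-1}\mathrm e^{-(a+1/2)/N}$. Integrating $\dot x_2/x_2$ over $[1/N,T]$, we find

$$\int_0^Tx_1^2\,\mathrm dt\le\frac{M^2+\log(MN)+(a+\frac12)T}N\longrightarrow0\qquad(N\to\infty).$$

By (6),

$$\|z\|^2=a[z,z]+(b-a)x_1^2+(u_0x_1+\chi)^2,$$

so $\int_0^T\|z\|^2\,\mathrm dt\le a+o(1)$. By (18), $|x(T)|\le\mathrm e^{-T/2}+o(1)$. Continuing with MOC after time $T$ yields

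$$\limsup_{N\to\infty}2V^\star(e_1)\le a+b\,\mathrm e^{-T}.$$

Since $T$ is arbitrary, the claim follows. ∎

We can now state the main result.

**Theorem 14.** *Fix $0<a<b$ and $\kappa=b/a$. Consider plants (4) with $P,Q\succ0$ that satisfy (5). In each of the following classes, the supremum of $V_k(x_0)/V^\star(x_0)$ over all dimensions, all plants and all $x_0\ne0$ is as shown, with $\Gamma$ defined by (13).*

| Class | MOC, $u=-\Upsilon(x)Cx$ | Matrix feedback, $u=-C\Lambda x$ |
|---|---|---|
| (I) Linear ISO-PHS, $V=H$ | $\Gamma(\kappa)$ | $\big(\sqrt{2\kappa+2}-\sqrt\kappa\big)^2$ |
| (II) Linear plant, any quadratic CLF | $1+\dfrac{(\kappa-1)^2}{\kappa}$ | $1+\dfrac{(\kappa-1)^2}{4\kappa}$ |
| (III) ISO-PHS with state-dependent $J$, $V=H$ | $\kappa$ | $\kappa$ |

*Moreover:*

1. *Consider any design rule that assigns a homogeneous static feedback to $(P,Q,D,C)$ without using $\Omega$. In each class, its supremum is at least the entry in the last column.*
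2. *The two suprema in row (II) are unchanged if the plant is required to be a linear ISO-PHS, with $V$ not necessarily equal to $H$.*

*Proof.* The upper bounds are Propositions 2 and 5–8. Proposition 11 gives the lower bounds for MOC in rows (I) and (II).

Statement 1 follows in row (I) from Proposition 12 with $\delta=a$, and in row (II) by letting $\delta\to0$; see (16). In row (III) it is Proposition 13. Both controllers are design rules of this kind, which gives the remaining lower bounds in the table.

Statement 2 is Lemma 18. ∎

**Remark 15.** Setting $t=0$ in (13) gives $\Gamma\le1+(\kappa-1/\kappa)^2/8$. As $\nu\to1$, the function $h_\nu(t)/(8(1-\nu))$ tends uniformly to $1-t^2$. Hence $\Gamma-1\sim(\kappa-1)^2/2$ as $\kappa\to1$. The corresponding excess of the matrix feedback is asymptotic to $(\kappa-1)^2/8$. The factor four thus reappears asymptotically in row (I).

**Remark 16.** In each lower-bound construction for MOC, $\Upsilon$ is constant along the closed-loop trajectory considered. A fluctuating record $\Upsilon(t)$ shows that $V$ is not a multiple of $V^\star$, as noted in [2]. A flat record on one trajectory is nevertheless compatible with an arbitrarily large cost ratio. The certificate needs the range over the state space, which can be checked through (5).

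## 4 Example

We evaluate the guarantees for one linear and one nonlinear ISO-PHS.

### 4.1 Linear Example

The linear problem in [2] has

$$H=\tfrac12|x|^2,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad R=I_2,\qquad G=e_1,\qquad Q=\operatorname{diag}(100,1).$$

Before learning, $V=H$ and $\mathcal R(s)=\operatorname{diag}(100-2s-s^2,\,1-2s)$. Thus $a=\frac12$, $b=\sqrt{101}-1$ and $\kappa\approx18.1$. The matrix feedback is $u=-bx_1$. By row (I), its cost is below $3.72\,V^\star$ for this and every other constant $J$.

Now suppose that learning stops at $V=\frac12(9x_1^2-1.4x_1x_2+x_2^2)$. Then

$$\mathcal R(s)=\begin{bmatrix}100-19.4s-81s^2&-6.6s+6.3s^2\\-6.6s+6.3s^2&1-0.6s-0.49s^2\end{bmatrix},$$

and (5) holds with $a=0.9$ and $b=1.01$. Proposition 2 bounds the excess cost by $12.3\,\%$. From the same two numbers, row (II) gives $1.34\,\%$ for MOC and $0.34\,\%$ for the matrix feedback.

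### 4.2 Nonlinear Example

Let $H=\frac12|x|^2$, $R=\frac12I_2$, $G=e_2$, $Q=\operatorname{diag}(1.1,2)$ and

$$J(x)=j(x)\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

For $V=H$ we have $a=1$ and $b=1.1$, whatever $j$ is.

If $j(x)=j_0+x_1$ and $|x_0|\le1/8$, Proposition 9 applies with $\eta=1/8.8$, so that $2(a+b)\eta<1/2$. For every $j_0$, the cost ratio is then at most $111/109$ for MOC and $441/439$ for the matrix feedback. The excess costs are below $1.84\,\%$ and $0.46\,\%$.

If instead $j(x)=Nx_1x_2$, the proof of Proposition 13 shows that the excess cost of both controllers from $x_0=e_1$ tends to $10\,\%$ as $N\to\infty$. The function $\Upsilon$ is the same in both cases.

## 5 Conclusion

For quadratic costs and CLFs, we have determined exactly what the range of the MOC multiplier certifies in three classes of plants. With constant interconnection, the power balance between two trajectories makes the excess cost quadratic in $\kappa-1$, independently of dimension and time scales. Second-order bounds survive weak modulation of the interconnection, while strong modulation can force the ratio $\kappa$. The matrix root of the multiplier equation attains the best guarantee available to homogeneous static designs that do not use the interconnection.

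Two questions are not settled here. One is the exact ratio for linear plants with non-quadratic CLFs, where our only upper bound is Proposition 2. The other is the cost incurred while the weights are still being adapted.

## A Appendix

### A.1 Lemma 17

**Lemma 17.** *Let $\nu$ solve (13), and let $\Psi=(\alpha+1/F_2)/\lambda$ with $F_2$ from (14). There are $0<\alpha_0<a<\lambda_0<b$ with $\Psi(\lambda_0,\alpha_0)=\nu$ and $\nabla\Psi(\lambda_0,\alpha_0)=0$. The tangent $\hat F$ of $F_2(\cdot,\alpha_0)$ at $\lambda_0$ satisfies $\hat F\ge F_2(\cdot,\alpha_0)$ on $[a,b]$.*

*Proof.* Put $\omega(t)=(\nu-t)(1+t)/(2(1-\nu))$. Then

$$t^2+\omega=\frac{(1-t)(\nu-t+2\nu t)}{2(1-\nu)},\qquad h_\nu=\frac{4\omega(1-t^2)^2}{(t^2+\omega)^2},$$

and

$$\frac{h_\nu'}{h_\nu}=\omega'\,\frac{t^2-\omega}{\omega(t^2+\omega)}-\frac{4t}{1-t^2}-\frac{4t}{t^2+\omega}.$$

We have $\omega'<0$ on $[0,\nu]$. Thus $h_\nu'(0)>0$, while $h_\nu(\nu)=0$. A maximizer $t_0$ is therefore interior, and $h_\nu'(t_0)=0$ forces $\omega(t_0)>t_0^2$.

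Use the coordinates $(\lambda,t)$ with $\alpha=t\lambda$, and put $\sigma=(a^2+b^2)/2$. From (14),

$$\Psi-\nu=\frac{(1-\nu)(\hat p-\omega\hat v)}{\hat p+\frac12(1+t)\hat v}.\tag{19}$$

Completing the square in $\lambda^2$ gives

$$\hat p-\omega\hat v=(t^4+\omega)\Big(\lambda^2-\sigma\,\frac{t^2+\omega}{t^4+\omega}\Big)^2+\frac{a^2b^2(t^2+\omega)^2}{4(t^4+\omega)}\Big(h_\nu(t)-\big(\kappa-\tfrac1\kappa\big)^2\Big).$$

Set $t=t_0$, choose $\lambda_0>0$ so that the first square vanishes, and put $\alpha_0=t_0\lambda_0$. At this point $\hat p-\omega\hat v$ vanishes together with its gradient.

To locate the point, note that

$$0<\lambda_0^2-\sigma=\frac{\sigma t_0^2(1-t_0^2)}{t_0^4+\omega}<\frac{\sigma\omega(1-t_0^2)}{t_0^4+\omega}=\sigma-\alpha_0^2.$$

Hence $\hat p+\hat v=(\sigma-\alpha_0^2)^2-(\lambda_0^2-\sigma)^2>0$. Since $\hat p=\omega\hat v$, both $\hat p$ and $\hat v$ are positive. This gives $a<\lambda_0<b$ and, because $\alpha_0^2<\sigma$, also $\alpha_0<a$. The claims on $\Psi$ now follow from (19).

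Finally, (14) can be rewritten as

$$2\hat p\,\lambda F_2(\lambda,\alpha_0)=\hat p+(\lambda+\alpha_0)^2(2\sigma-\alpha_0^2-\lambda^2).$$

So $2\hat p\,\lambda(\hat F-F_2)$ is a quartic with leading terms $\lambda^4+2\alpha_0\lambda^3$, constant term $-a^2b^2$ and a double root at $\lambda_0$. It equals

$$(\lambda-\lambda_0)^2\Big(\lambda^2+2(\alpha_0+\lambda_0)\lambda-\frac{a^2b^2}{\lambda_0^2}\Big).$$

Since $\lambda_0^2>\sigma>b^2/2$, the last factor exceeds $3a^2-2a^2>0$ for $\lambda\ge a$. ∎

### A.2 Lemma 18

**Lemma 18.** *Both constants in row (II) of Theorem 14 are approached by linear ISO-PHSs with $R\succ0$.*

*Proof.* Start from the first example in Proposition 11 for MOC, or from the example in Proposition 12 for the matrix feedback. Write it as $\dot x=Ax+Gu$.

In both cases the feedback vanishes at $e_1$. For MOC this holds because $Ce_1=0$. For the matrix feedback, $\mathcal R$ is block diagonal, and hence so is $\Lambda$ by uniqueness. Thus $Ae_1=-\frac12e_1$, and the closed-loop cost from $e_1$ is $\lambda/2$.

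Let $Z$ be the nilpotent shift on $\mathbb R^d$, and let $\gamma>0$ exceed the real parts of all eigenvalues of $A$. Put $N=\gamma(Z-I)$ and $\Delta=-(N+N^\top)\succeq0$. Define a new problem by

$$\tilde A=A\otimes I+I\otimes N,\qquad\tilde G=G\otimes I,\qquad\tilde P=P\otimes I,\qquad\tilde Q=Q\otimes I+\lambda P\otimes\Delta.$$

The matrix $\tilde A$ is Hurwitz. Choose $Y\succ0$ with $\tilde A^\top Y+Y\tilde A\prec0$. Then $\tilde AY^{-1}=J-R$ with $R\succ0$, so the new plant is an ISO-PHS with $H=\frac12Y[x]$. Its pencil

$$\tilde{\mathcal R}(s)=\mathcal R(s)\otimes I+(\lambda-s)P\otimes\Delta$$

satisfies (5) and has the same block structure as $\mathcal R$. On the invariant subspace $e_1\otimes\mathbb R^d$, the feedback again vanishes and the price is $\lambda$. With $\psi_0=d^{-1/2}(1,\dots,1)^\top$, the closed-loop cost from $e_1\otimes\psi_0$ is therefore $\lambda/2$.

Let $(x,u)$ be the optimal trajectory of the original problem from $e_1$, and let $\psi(t)=\mathrm e^{Nt}\psi_0$. Then $(x\otimes\psi,u\otimes\psi)$ is a trajectory of the new plant. Since $\mathrm e^{Nt}$ is a contraction that commutes with $N$,

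$$|\psi|\le1,\qquad\Delta[\psi]\le2|N\psi_0|=\frac{2\gamma}{\sqrt d}.$$

The cost of this trajectory is at most

$$V^\star(e_1)+\frac{\lambda\gamma}{\sqrt d}\int_0^\infty P[x]\,\mathrm dt.$$

Letting $d\to\infty$ recovers at least the cost ratio of the original example. ∎
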